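# Coherent Matroids: Matching in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

The matroid matching problem requires exponentially many queries in general matroids, and the classical positive results rely on a projective geometry or a pseudomodular lattice containing the matroid. We show that one condition on the bases of the matroid itself is enough. In a matroid satisfying this condition, which we call coherent, a maximum cardinality matching among $n$ disjoint lines can be found in deterministic polynomial time with $O(n^5)$ independence queries. Coherence is preserved by duality, minors and direct sums. It holds for every matroid that satisfies Kinser's rank inequalities and for every almost entropic matroid, and hence for all multilinear, entropic and algebraic matroids. The condition concerns chains of exchanges of every length, and chains of bounded length do not suffice. In fact, for each $k$ the problem still requires exponentially many queries on matroids whose minors with at most $k$ elements are all representable over the reals.

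## 1 Introduction

This paper asks which property of a matroid makes its matching problem tractable. Lovász [17] solved the problem for matroids given by a matrix, and faster algorithms followed [8, 22, 9], as did an algorithm for the weighted problem [11]. For a general matroid given by an oracle, exponentially many queries are needed [17, 12]. Chang, Llewellyn and Vande Vate [3, 4] studied 2-lattice polyhedra partly to locate the boundary between these cases. They found that the fractional problem does not see the boundary: it is tractable on both sides.

The usual explanation for the integer problem refers to points outside the matroid. Lovász's argument projects from a point common to several flats, and the algorithm of Gabow and Stallmann [8] forms new linear combinations of columns. Dress and Lovász [6] showed that full algebraic matroids have the points needed for the min-max theorem, and Hochstättler and Kern [10] did the same for the pseudomodular lattices of Björner and Lovász [2]. Iwata and Kobayashi [11] note that an algorithm along these lines would need a compact representation of such matroids.

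A few results avoid an ambient geometry. Makai, Pap and Szabó [18] treat polymatroids without non-trivial compatible double circuits, a restriction that excludes many linear instances. Bérczi, Király, Yamaguchi and Yokoi [1] solve matroid intersection given only the sum of the two rank functions. The algorithm of Kazda, Kolmogorov and Rolínek [15] handles direct sums of matroids whose bases are listed explicitly.

We give a sufficient condition that mentions only the bases of the matroid. In a represented matroid, a pivot made outside a block of the tableau either preserves that block or changes it, and the bases tell us which. A closed sequence of such pivots cannot change the block exactly once. This last statement makes sense in any matroid, and we call the matroids that satisfy it *coherent*. Our main theorem is that a maximum cardinality matching in a coherent matroid can be found in polynomial time from an independence oracle.

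Coherence follows from the inequalities of Kinser [16], the first of which is Ingleton's inequality. Thus an explicit family of rank inequalities implies tractability. Coherence also holds for all almost entropic matroids. These include the multilinear matroids, the entropic matroids that arise in ideal secret sharing, and the algebraic matroids [20]. We know of no earlier polynomial matching algorithm for multilinear or entropic matroids. The coherent matroids are closed under duality and the almost entropic ones are not [14, 5], so the first class is strictly larger.

The Vámos matroid is not coherent, and one might hope that excluding it, or finitely many matroids like it, would be enough. We show that this is false. Excluding any finite list of non-representable minors leaves the problem exponential, and so does imposing coherence only on chains of bounded length.

Our algorithm keeps nested odd sets, as in Edmonds [7]. It attaches each set to its earliest neighbor in a search, as in Gabow and Stallmann [8], and merges sets after an unsuccessful search, as in Orlin and Vande Vate [22]. The new difficulty is that ranks do not reveal blossoms: three lines in a plane have the same ranks whether they are concurrent or form a triangle. We therefore merge more than may be justified, and split a set when an attempt to pass through it fails.

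The results concern the cardinality problem only, and the algorithm assumes coherence without testing it. We leave open the weighted problem for coherent matroids, and whether finitely many of Kinser's inequalities already imply tractability.

Section 2 defines coherent matroids and shows that the classes above are coherent. Section 3 collects notation and preliminary lemmas. Section 4 shows that one base per odd set is enough to decide whether progress is possible. Section 5 presents the algorithm, and Section 6 proves the lower bound.

## 2 Coherent Matroids

Let $\mathbf M$ be a matroid with rank function $\beta$ on a finite set $E$, and let $L$ be a partition of $E$ into $n$ pairs, called *lines*. A *matching* is a set of lines whose union is independent. We write $\beta(S/T)=\beta(S\cup T)-\beta(T)$, and likewise for other set functions. The symmetric difference is denoted by $\triangle$, and braces around single elements are omitted.

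For $H\subseteq E$, an *$H$-context* is a set of the form $B\setminus H$, where $B$ is a base. Equivalently, it is an independent set $F\subseteq E\setminus H$ such that $F\cup H$ spans $\mathbf M$. Two $H$-contexts $F$ and $F'$ are

- *neighbors* if $F\triangle F'$ consists of two elements $x$ and $y$,
- *linked* if, in addition, at least one of $F\triangle x$ and $F\triangle y$ is not an $H$-context, and
- *equivalent* if they are joined by a chain of zero or more links.

A set lying between two nested contexts is a context. Hence linked contexts are not nested, and equivalent contexts have the same size.

The matroid $\mathbf M$ is *coherent* if, for every $H\subseteq E$, any two equivalent $H$-contexts that are neighbors are linked.

**Theorem 2.1** *There is a deterministic polynomial time algorithm that, given $L$ and an independence oracle for a coherent matroid, finds a maximum cardinality matching with $O(n^5)$ queries.*

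The proof occupies Sections 3 to 5. The following example shows how coherence can fail.

**Example 1** The Vámos matroid has rank 4 on four pairs $a,b,c,d$. The set $c\cup d$ is a base, and the other five unions of two pairs are its only circuits with fewer than five elements. Take $H=a$, and choose $b_1\in b$, $c_1\in c$ and $d_1\in d$. Then
$$c\cup d_1,\quad c\cup b_1,\quad b\cup c_1,\quad b\cup d_1,\quad d\cup b_1,\quad d\cup c_1$$
is a chain of links, because $c$, $b\cup c$, $b$, $b\cup d$ and $d$ are not contexts. Its ends are neighbors. They are not linked, since $\{c_1,d_1\}$ and $c\cup d$ are both contexts.

**Lemma 2.2** *Duals, minors and direct sums of coherent matroids are coherent.*

Proof. Complementation in $E\setminus H$ maps the $H$-contexts of $\mathbf M$ onto those of its dual and preserves links. If $C$ is independent and $D$ is coindependent, then $F$ is an $H$-context of $\mathbf M/C\setminus D$ exactly when $F\cup C$ is one of $\mathbf M$. In a direct sum, the contexts are the unions of contexts of the summands, and each link changes only one summand. Equivalent neighbors therefore have equivalent parts in each summand, and differ in only one summand. □

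### 2.1 Classes of Coherent Matroids

Let $I(S;T\mid Q)=\beta(S/Q)-\beta(S/T\cup Q)$. *Kinser's inequalities* state that, for each $s\ge1$ and all subsets $H,Q,D_0,\dots,D_s$ of $E$,
$$\beta(H/Q)-\beta(H/D_0)\le I(D_0;D_s\mid Q)+\sum_{i=1}^s I(H;D_{i-1}\mid D_i). \tag{2.1}$$
The case $s=1$ is Ingleton's inequality. Kinser [16] proved (2.1) for dimensions of sums of subspaces. It therefore holds in every *multilinear* matroid, that is, whenever a positive multiple of $\beta$ is such a dimension function.

A polymatroid is *almost entropic* if it is a limit of positive multiples of entropy functions of finitely valued random variables. A geometric lattice is *pseudomodular* [2] if, for any flats $H$ and $C$, there is a least flat $T\le C$ with $\beta(H/T)=\beta(H/C)$.

We use the Ahlswede–Körner lemma in the following form [19, 13]. Let $(\xi_e:e\in E)$ and $\zeta$ be finitely valued random variables with joint entropy function $h$. Then there is an almost entropic polymatroid $f$ on $E$ and one new element $T$ that agrees with $h$ on subsets of $E$ and satisfies
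$$f(T/E)=0,\qquad f(S/T)=h(S/\zeta)\quad\text{for each } S\subseteq E. \tag{2.2}$$

Lemma 2.3 combines this with the standard device of conditionally independent copies. It is a form of the double Markov property that survives passage to the limit.

**Lemma 2.3** *Let $f$ be almost entropic, and suppose $f(H/C_1)=f(H/C_2)=f(H/C_1\cup C_2)$. Then $f$ has an almost entropic extension by an element $T$ with $f(T/C_1)=f(T/C_2)=0$ and $f(H/T)=f(H/C_1)$.*

Proof. Let $E$ be the ground set and put $C=C_1\cup C_2$. Consider any random variables $(\xi_e:e\in E)$. Let $\zeta$ consist of $N$ copies of $\xi_H$ drawn from its conditional distribution given $\xi_C$, conditionally independent of each other and of $\xi_E$. The extension $f'$ given by (2.2) satisfies
$$f'(T/C_i)=h(\zeta/C_i)-h(\zeta/E)\le N\,[h(H/C_i)-h(H/C)]\qquad(i=1,2).$$
The variable $\xi_H$ and its copies are exchangeable, so
$$(N+1)\,h(H/\zeta)\le h(H\cup\zeta)\le h(C)+(N+1)\,h(H/C).$$
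Since also $h(H/\zeta)\ge h(H/C\cup\zeta)=h(H/C)$, we obtain
$$h(H/C)\le f'(H/T)\le h(H/C)+h(C)/(N+1).$$
Apply this to a sequence of scaled entropy functions tending to $f$, with $N$ fixed, and then let $N$ tend to infinity. The extensions are bounded, so at each stage we may pass to a convergent subsequence. The limit is the required extension. □

**Theorem 2.4** *A matroid is coherent if*

1. *it satisfies Kinser's inequalities, or*
2. *it is almost entropic, or*
3. *it embeds in a pseudomodular geometric lattice.*

Proof. Let $F$ and $F'$ be linked $H$-contexts, and put $c=\beta(H/F)=\beta(E)-|F|$. If $F\cup F'$ is not a context, it is dependent, and $\beta(H/F\cup F')=c$. Otherwise $F\cap F'$ is not a context. Then $(F\cap F')\cup H$ has rank $\beta(E)-1$, and $\beta(H/F\cap F')=c$.

Suppose $\mathbf M$ is not coherent. Inserting these unions and intersections into an offending chain gives sets $D_0,\dots,D_s$ in which consecutive sets are nested and, with $Q=D_0\cap D_s$,
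$$\beta(H/D_i)=c\ \text{ for all } i,\qquad \beta(H/Q)=c+1,\qquad I(D_0;D_s\mid Q)=0.$$
The last two equations hold because $Q$ and $D_0\cup D_s$ are contexts. The left side of (2.1) is now 1 and the right side is 0. This proves (1).

In case (3) the conclusion of Lemma 2.3 holds within the lattice: take the least flat $T\le C_1\vee C_2$ with $\beta(H/T)=\beta(H/C_1)$. So we may treat (2) and (3) together. For each $i$ we construct, in an extension, $T_i$ with
$$\beta(T_i/D_0)=\beta(T_i/D_i)=0,\qquad \beta(H/T_i)=c.$$
Take $T_0=D_0$. If $D_i\subseteq D_{i+1}$, take $T_{i+1}=T_i$. Otherwise $D_i$ spans both $T_i$ and $D_{i+1}$, so $\beta(H/T_i\cup D_{i+1})=c$. Lemma 2.3 applied to $T_i$ and $D_{i+1}$ then gives $T_{i+1}$. Finally, submodularity gives
$$\beta(T_s/Q)\le\beta(T_s/D_0)+\beta(T_s/D_s)+I(D_0;D_s\mid Q)=0.$$
Hence $\beta(H/Q)\le c$, a contradiction. □

These three classes are closed under deletion and under adding parallel elements. For them, Theorem 2.1 therefore applies to arbitrary collections of pairs, disjoint or not.

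## 3 Preliminaries

The results of this section hold in every matroid. A set $H$ is *odd* in a base $B$ if $|B\cap H|$ is odd. A base with $d$ odd lines contains $(\beta(E)-d)/2$ lines, and every matching lies in a base. So our problem is to find a base with the fewest odd lines.

Distinct elements $x$ and $y$ are *partners* at $B$ if $B\triangle\{x,y\}$ is a base. We use base exchange in the following form:
$$\text{for bases } B \text{ and } B',\ \text{each } x\in B\triangle B' \text{ has a partner at } B \text{ in } B\triangle B'. \tag{3.1}$$
An element $z\notin H$ *touches* $H$ at $B$ if it has a partner in $H$. By (3.1), this holds exactly when $(B\setminus H)\triangle z$ is an $H$-context. In particular, exchanging two partners outside $H$, one of which does not touch $H$, changes the $H$-context by a link.

**Lemma 3.1** *Let $F$ and $F'$ be equivalent $A$-contexts, and let $X\subseteq A$. If $F\cup X$ is a base, then so is $F'\cup X$, and these two bases have equivalent $H$-contexts for each $H\subseteq A$.*

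Proof. It is enough to consider a link, say $F'=F\triangle\{x,y\}$, where $F\triangle x$ is not an $A$-context. Apply (3.1) to $x$, the base $F\cup X$ and a base with context $F'$. Since $x$ does not touch $A$, its partner is $y$. So $F'\cup X$ is a base. Since $x$ does not touch $H$, the $H$-context changes by a link. □

A *block* is a union $H$ of lines together with an equivalence class $\tau(H)$ of $H$-contexts, such that $H$ is odd in the bases with these contexts. A *family* $\mathcal H$ is a collection of disjoint blocks, and $A$ denotes their union. The *fiber* of a base $B$ consists of the bases that agree with $B$ outside $A$. Within a fiber, the number of odd blocks has constant parity.

A base is *tight* for $\mathcal H$ if no base in its fiber has fewer odd blocks. It is *good* for $\mathcal H$ if it is tight and
$$X\setminus H\in\tau(H)\quad\text{for each tight } X \text{ in its fiber and each block } H \text{ odd in } X.$$
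Thus all tight bases in the fiber of a good base are good.

**Lemma 3.2** *Let $B$ be good for $\mathcal H$, with $d$ odd blocks.*

1. *$B$ is good for each subfamily of $\mathcal H$.*
2. *If $F$ is an $A$-context equivalent to $B\setminus A$, then $F\cup(B\cap A)$ is good.*
3. *If a base $B'$ has $d-1$ odd blocks and differs from $B$ in exactly one element $z$ outside $A$, then $B'$ is good.*

Proof. For (1), the tight bases in the smaller fiber are exactly those of its members that are tight for $\mathcal H$. Part (2) follows from Lemma 3.1.

For (3), let $X'$ be in the fiber of $B'$. By (3.1), $z$ has a partner $x\in A$ at $X'$, and $X=X'\triangle\{x,z\}$ lies in the fiber of $B$. So $X'$ has at least $d-1$ odd blocks. Suppose it has exactly $d-1$, and let $H$ be one of them. Then $z$ does not touch $H$ at $X'$, since otherwise the fiber of $B$ would contain a base with $d-2$ odd blocks. Hence $X$ is tight, $H$ is odd in $X$, and $X'\setminus H$ is linked to $X\setminus H\in\tau(H)$. □

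The next lemma allows us to replace a block by smaller ones.

**Lemma 3.3** *Let $B$ be good for $\mathcal H$, and let $\mathcal P$ be a family whose union is a block $P\in\mathcal H$. Suppose some base with context in $\tau(P)$ is good for $\mathcal P$ and has exactly one odd block in $\mathcal P$. If $B$ has at most one odd block in $\mathcal P$, then $B$ is good for $(\mathcal H\setminus\{P\})\cup\mathcal P$.*

Proof. A base has at least as many odd blocks in the new family as in $\mathcal H$, with equality exactly when at most one block of $\mathcal P$ is odd. So $B$ is tight for the new family, and each tight $X$ in its fiber is tight for $\mathcal H$ and has at most one odd block in $\mathcal P$. If it has one, then $X\setminus P\in\tau(P)$, and $X$ is good for $\mathcal P$ by Lemma 3.2(2). □

A *move* replaces a tight base $X$ by $X\triangle\{x,y\}$, where $x$ lies in an odd block and $y\in A$ is a partner of $x$. By tightness, $x$ touches no other odd block. Hence the new base is tight, $y$ lies in one of its odd blocks, and the move can be reversed. Every odd block of $X$ not containing $x$ is unchanged, and its context changes by a link.

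Let $X^*$ be a base in the fiber of a tight base $X$. To *walk from $X$ toward $X^*$* is to make moves with $x$ and $y$ both in the current difference from $X^*$, for as long as possible. We may *freeze* one odd block by never choosing $x$ in it. Its context then stays in one equivalence class. By (3.1), the walk ends at a base that agrees with $X^*$ on each of its own unfrozen odd blocks. If $X^*$ is tight and the frozen block, if any, is odd in $X^*$, then the final base has the same odd blocks as $X^*$.

## 4 Ladders

In this section and the next, $\mathbf M$ is coherent. Given a good base and an element $z\notin A$, we want to know whether $z$ touches an odd block at some tight base in the fiber. There may be exponentially many tight bases. Theorem 4.3 shows that it is enough to examine one for each block, provided they are suitably arranged.

Call $z$ *harmless* for a block $H$ at a base $X$ if either $z$ does not touch $H$ at $X$, or $(X\setminus H)\triangle z\in\tau(H)$. When $H$ is odd in $X$, parity excludes the second alternative. The following lemma is the only point at which coherence enters the argument.

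**Lemma 4.1** *Let $X$ be good, and let $X'=X\triangle\{x,y\}$ arise by a move with $x$ in an odd block of $X$. If $z\notin A$ is not a partner of $x$ at $X$, then $z$ is harmless for the same blocks at $X$ and at $X'$.*

Proof. Since $X'\triangle\{y,z\}=X\triangle\{x,z\}$, the hypotheses are symmetric in $(X,x)$ and $(X',y)$. Fix a block $H$ and let $F=X\setminus H$. We first show:

$(*)$ If $x\notin H$ touches $H$ at $X$, then $z$ is harmless for $H$ at $X$ if and only if $F\triangle\{x,z\}$ is not an $H$-context.

Exchanging $x$ with a partner in $H$ is a move that makes $H$ odd, so $F\triangle x\in\tau(H)$. Suppose $z$ does not touch $H$. Then $z$ has no partner in $H\cup x$, so by (3.1) $F\triangle\{x,z\}$ is not a context, and both sides of $(*)$ hold. Suppose $z$ touches $H$. Then $F\triangle z$ and $F\triangle x$ are neighbors, and $z$ is harmless exactly when they are equivalent. By coherence, this happens exactly when they are linked. As $F$ is a context, this means that $F\triangle\{x,z\}$ is not one. This proves $(*)$.

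If $x$ and $y$ both lie in $H$, the context is unchanged and there is nothing to prove. By symmetry, three cases remain.

*Case 1: $y\in H$ and $x\notin H$.* The block $H$ is odd in $X'$, with context $F\triangle x$. So $z$ is harmless at $X'$ exactly when $F\triangle\{x,z\}$ is not a context, and $(*)$ applies.

*Case 2: $x,y\notin H$ and $F\triangle x$ is a context.* Then $x$ touches $H$ at $X$, and $y$ touches $H$ at $X'$. Applying $(*)$ at the two bases gives the same condition on $F\triangle\{x,z\}$.

*Case 3: $x,y\notin H$ and $F\triangle x$ is not a context.* Then $x$ has no partner in $H\cup z$ at $X$, so $F\triangle\{x,z\}$ is not a context either. Suppose $F\triangle\{x,y,z\}$ is the context of a base $B$. By (3.1), $y$ has a partner at $B$ in $H\cup\{x,z\}$. A partner in $H$ would make $F\triangle\{x,z\}$ a context, and the partner $z$ would make $F\triangle x$ a context. So the partner is $x$, and $F\triangle z$ is a context. By symmetry, $F\triangle z$ is a context if and only if $F\triangle\{x,y,z\}$ is. When both are contexts they are linked, because $F\triangle\{x,z\}$ is not one. So both or neither belong to $\tau(H)$. □

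Let $Y$ be tight for $\mathcal H$. A *ladder* for $\mathcal H$ at $Y$ is an ordering $H_1,\dots,H_r$ of the blocks together with tight bases $X_1,\dots,X_r$ in the fiber of $Y$ such that, for each $j$,

- $H_j$ is odd in $X_j$, and
- $X_j\triangle Y$ has at most one element in $H_j$ and none in $H_{j+1},\dots,H_r$.

An element $z\notin A$ *misses* the ladder if, for each $j$, it does not touch $H_j$ at $X_j$.

**Lemma 4.2** *Suppose $\mathcal H$ has a ladder at $Y$.*

1. *Each tight base in the fiber of $Y$ can be carried to $Y$ by moves.*
2. *Let $Z$ be a further block, odd in $Y$, such that $Y$ is tight for $\mathcal H\cup\{Z\}$. If $X$ is a tight base in the fiber of $Y$ for this larger family and $Z$ is odd in $X$, then $X\setminus Z$ and $Y\setminus Z$ are equivalent.*

Proof. We prove both parts together, freezing $Z$ in (2). For $j=r,\dots,1$, suppose the current base agrees with $Y$ on $H_{j+1},\dots,H_r$. Walk toward $X_j$. This leaves those blocks unchanged and ends at a base that agrees with $X_j$ on the odd block $H_j$.

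If this base differs from $Y$ in an element $w\in H_j$, exchange $w$ with a partner in its difference from $Y$. This is a move, and the partner lies in an earlier block. The base now agrees with $Y$ on $H_j,\dots,H_r$.

At the end it agrees with $Y$ on $A$. In (2), the context of $Z$ has changed only by links. □

**Theorem 4.3** *Let $Y$ be good for $\mathcal H$, and suppose $z$ misses a ladder for $\mathcal H$ at $Y$. Then $z$ touches no odd block at any tight base in the fiber of $Y$.*

Proof. We show by induction on $r$ that $z$ is harmless for every block at every tight base in the fiber. This is trivial for $r=0$.

Let $\mathcal X$ be the set of tight bases in the fiber that agree with $Y$ on $H_r$. These are the tight bases in the fiber of $Y$ for $\{H_1,\dots,H_{r-1}\}$, and $X_1,\dots,X_{r-1}$ is a ladder for that family. By induction, $z$ is harmless for $H_1,\dots,H_{r-1}$ throughout $\mathcal X$. So Lemma 4.1 applies to every move from a member of $\mathcal X$ whose element $x$ lies in one of these blocks. By Lemma 4.2, $z$ is harmless for $H_r$ at all members of $\mathcal X$ or at none.

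By hypothesis, $z$ is harmless for $H_r$ at $X_r$. If $X_r\notin\mathcal X$, exchange the one element of $(X_r\triangle Y)\cap H_r$ with a partner $x\in X_r\triangle Y$. This is a move to a member of $\mathcal X$, and Lemma 4.1 applies to its reverse. In either case, $z$ is harmless for $H_r$ at some member of $\mathcal X$, and hence at $Y$.

Thus $z$ is harmless for every block at $Y$. At a base with this property $z$ touches no odd block, so by Lemma 4.1 every move preserves the property. Lemma 4.2 completes the induction. □

The algorithm uses Theorem 4.3 mainly through two corollaries. The first is a counterpart of Lemma 3.2(3).

**Corollary 4.4** *Under the hypotheses of Theorem 4.3, let $Y$ have $d$ odd blocks, and suppose $(Y\setminus A)\triangle z$ is an $A$-context. Then the tight bases with this context have $d+1$ odd blocks and are good.*

Proof. Let $B$ have this context, and let $x\in A$ be a partner of $z$ at $B$. Then $B\triangle\{x,z\}$ lies in the fiber of $Y$, so $B$ has at least $d-1$ odd blocks. Equality would give a tight base at which $z$ touches an odd block. By parity, $B$ has at least $d+1$ odd blocks. Exchanging $z$ with a partner in $A$ at $Y$ shows that this bound is attained.

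Now let $B$ be tight, with $H_j$ odd. Freeze $H_j$ and repeatedly apply (3.1) toward $X_j$, choosing $x$ in another odd block. Each exchange is a move until the partner is $z$. That must eventually happen, since otherwise we would end with $d$ odd blocks other than $H_j$ that are all odd in $X_j$.

The exchange with $z$ also changes the context of $H_j$ by a link, because $x$ does not touch $H_j$. It yields a tight base in the fiber of $Y$ in which $H_j$ is odd. Hence $B\setminus H_j\in\tau(H_j)$. □

The second corollary both certifies optimality and creates new blocks.

**Corollary 4.5** *Let $Y$ be good for $\mathcal H$, with $d$ odd blocks and a ladder. Let $Z$ be a union of lines outside $A$, each element of which misses the ladder.*

1. *Each base that agrees with $Y$ outside $A\cup Z$ has at least $d$ odd blocks in $\mathcal H$.*
2. *If $Z$ is odd in $Y$ and $\tau(Z)$ is the class of $Y\setminus Z$, then $Y$ is good for $\mathcal H\cup\{Z\}$.*

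Proof. Let $B$ be a base as in (1). Starting at $Y$, repeatedly apply (3.1) toward $B$ with $x$ in an odd block of $\mathcal H$. By Theorem 4.3 the partner never lies in $Z$, so each exchange is a move. We end at a base that agrees with $B$ on each of its $d$ odd blocks. This proves (1).

In (2), part (1) and parity show that $Y$ is tight for $\mathcal H\cup\{Z\}$. Let $X$ be tight in its fiber. If $Z$ is odd in $X$, then $X\setminus Z\in\tau(Z)$ by Lemma 4.2(2). If $H_j$ is odd in $X$, freeze it and walk toward $X_j$. The final base has the same odd blocks as $X_j$ and agrees with $Y$ on $Z$. It is therefore a tight base in the fiber of $Y$ for $\mathcal H$, and so $X\setminus H_j\in\tau(H_j)$. □

## 5 A Matching Algorithm

The algorithm works in phases. A phase starts from a base $B^\circ$ with $d\ge2$ odd lines, and either finds a base with $d-2$ odd lines or concludes that $B^\circ$ is optimal.

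During a phase some lines are *labeled*. Each labeled line $\ell$ has a *witness* $W_\ell$, which is a base with exactly $d$ odd lines, among them $\ell$. It also *owns* one node $P_\ell$ of a rooted forest. This node is a block, and as a set it is the disjoint union of $\ell$ and the children of $P_\ell$. The classes $\tau(P_\ell)$ are used only in the proof and are never computed.

A *sibling family* is either the family $\mathcal T$ of top nodes or the family of children of one node. We maintain three invariants.

- **(I1)** The odd lines of $B^\circ$ are labeled and have witness $B^\circ$. Each witness $W_{\ell'}$ agrees with $B^\circ$ on every unlabeled line, and on every line $\ell\ne\ell'$ with $\ell'\subseteq P_\ell$.
- **(I2)** Each witness has at most one odd line in each node.
- **(I3)** If $\ell$ lies in a block of a sibling family, then $W_\ell$ is good for that family.

It follows that if $\ell'$ lies in a node $P$, then $\ell'$ is the only odd line of $W_{\ell'}$ in $P$, and $W_{\ell'}\setminus P\in\tau(P)$.

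### 5.1 Two Procedures

Call a base *clean* for a family if no block contains two of its odd lines. The following procedures call each other.

**Route$(\mathcal H,Y,U)$.** Here $\mathcal H$ is a sibling family, $Y$ is good and clean for $\mathcal H$, and $U\subseteq E\setminus A$.

1. Mark each odd block $H$ of $Y$ as reached, and put $X_H=Y$.
2. Scan the reached blocks in the order in which they are reached. To scan $H$, first test whether some $u\in U$ touches $H$ at $X_H$, and if so go to Step 4. Otherwise consider each unreached block $G$. If some $y\in G$ has a partner $x\in H$ at $X_H$, mark $G$ as reached with predecessor $H$, and put $y_G=y$ and $X_G=X_H\triangle\{x,y\}$.
3. When all reached blocks have been scanned, report *failure* and return the family $\mathcal R$ of reached blocks.
4. Let $H_0,\dots,H_m=H$ be the path of predecessors from an odd block of $Y$. Put $y_i=y_{H_i}$ for $1\le i\le m$, and $y_{m+1}=u$. Starting from $B_0=Y$, compute $B_{i+1}=\text{Exit}(H_i,B_i,y_{i+1})$ for $i=0,\dots,m$. Report *success* and return $B_{m+1}$.

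On success, Route is to return a clean base that has one odd block fewer than $Y$ and differs from $Y$ outside $A$ in exactly one element, which lies in $U$. On failure, the bases $X_H$ form a ladder for $\mathcal R$ at $Y$. Every element of $U$ and of the unreached blocks misses this ladder.

**Exit$(P,B,z)$.** Here $P$ is a node, $F=B\setminus P$ belongs to $\tau(P)$, and $z$ touches $P$ at $B$. The procedure is to return a base with $P$-context $F\triangle z$ and no odd line in $P$.

Let $\ell$ own $P$, and let $\mathcal H$ be the family of children of $P$. For each line $\ell'\subseteq P$, put $Y_{\ell'}=F\cup(W_{\ell'}\cap P)$. This is a base by Lemma 3.1.

1. Find a partner $x\in P$ of $z$ at $Y_\ell$, and put $B'=Y_\ell\triangle\{x,z\}$. If $x\in\ell$, return $B'$.
2. Choose a line $\ell'\subseteq P\setminus\ell$ and call Route$(\mathcal H,Y_{\ell'},\{z\})$. On success, return its base.
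3. Call Route$(\mathcal H,B',\ell)$. On success, return its base.
4. Let $\mathcal R$ be the family returned in Step 3. *Split* $P$ by making the members of $\mathcal R$ its siblings, so that $\ell$ now owns $Z=P\setminus\bigcup\mathcal R$. Abandon all calls in progress.

The base $B'$ in Step 3 has an odd block in $\mathcal H$, so $\mathcal R$ is not empty. Thus a split makes $P_\ell$ smaller, and it changes no other node as a set.

**Lemma 5.1** *Suppose (I1)–(I3) hold, and Route or Exit is called with its hypotheses satisfied. Then either it returns as specified, or a split occurs. After a split, (I1)–(I3) hold with $\tau(Z)$ the class of $B'\setminus Z$.*

Proof. We use induction on the height of the nodes involved. The main task is to verify the hypotheses of the inner calls.

Consider Step 4 of Route, and suppose $B_0,\dots,B_i$ have been computed, where $i\le m$. The base $B_i$ is clean, and its odd blocks are those of $Y$ with $H_0$ replaced by $H_i$. So it is tight, and $B_i\setminus H_i\in\tau(H_i)$. We must show that $y=y_{i+1}$ touches $H_i$ at $B_i$.

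The blocks $H_0,\dots,H_{i-1}$ were scanned before $H_i$. Hence $y$ misses the ladder $X_{H_0},\dots,X_{H_{i-1}}$ for $\{H_0,\dots,H_{i-1}\}$. By Theorem 4.3, $y$ does not touch $H_j$ at $B_j$ for $j<i$. Now $B_0,\dots,B_i$ is a ladder for $\{H_0,\dots,H_i\}$, and $y$ touches $H_i$ at the tight base $X_{H_i}$. By Theorem 4.3 again, $y$ does not miss this ladder. So $y$ touches $H_i$ at $B_i$, and the call to Exit is valid. The base $B_{m+1}$ is then as specified.

Next consider Exit, and put $A=P\setminus\ell$. The partner in Step 1 exists because $F\triangle z$ is a $P$-context. The bases $Y_{\ell'}$ with $\ell'\subseteq A$ are good for $\mathcal H$ by (I3) and Lemmas 3.1 and 3.2(2). They lie in one fiber by (I1), and $\ell'$ is the only odd line of $Y_{\ell'}$ in $P$. So the call in Step 2 is valid, and a base returned in Step 1 or Step 2 is as specified.

Suppose the call in Step 2 fails. By Corollary 4.5(1), every base in this fiber has an odd block that was reached. Each child is the only odd block of some $Y_{\ell'}$, so all children were reached. Hence $z$ misses a ladder for all of $\mathcal H$.

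We claim that $B'$, which has exactly one odd line in $A$, is good for $\mathcal H$. Let $S=Y_{\ell'}\setminus A$, and let $e$ be the one element of $\ell$ in which $Y_\ell$ and $Y_{\ell'}$ differ. Then $B'\setminus A=S\triangle\{e,z\}$. If $S\triangle z$ is not an $A$-context, then $B'\setminus A$ is linked to $S$, and the claim follows from Lemma 3.2(2). Otherwise Corollary 4.4 gives a good base with context $S\triangle z$ and two odd blocks, and the claim follows from Lemma 3.2(3). So the call in Step 3 is valid. If it succeeds, its base has no odd line in $P$.

Finally, suppose a split occurs, and let $\mathcal P=\mathcal R\cup\{Z\}$. By Corollary 4.5(2), $B'$ is good for $\mathcal P$, with two odd blocks. The base $Y_\ell$ has one odd block in $\mathcal P$ and differs from $B'$ outside $P$ only in $z$. So it is good for $\mathcal P$ by Lemma 3.2(3), and its context $F$ belongs to $\tau(P)$.

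Lemma 3.3 and (I2) now give (I3) for the sibling family that contained $P$. Lemma 3.2(1) gives (I3) for the children of $Z$, and the other sibling families are unchanged. Invariants (I1) and (I2) persist because no node grows. □

### 5.2 A Phase

If two odd lines of $B^\circ$ contain a pair of partners, one in each, we exchange these and the phase ends. Otherwise we label the odd lines. Each becomes a top node with witness $B^\circ$, and its class is that of its context in $B^\circ$. Adding these nodes one at a time and applying Corollary 4.5(2), with every base of the ladder equal to $B^\circ$, shows that (I3) holds.

We then repeat the following *pass*. Whenever a split occurs, the current pass is abandoned and a new one begins.

1. Call Route$(\mathcal T,B^\circ,U)$, where $U$ is the union of the unlabeled lines. On failure, stop and declare $B^\circ$ optimal.
2. Let $W$ be the base returned, and let $\ell$ be the unlabeled line on which it differs from $B^\circ$. Call Route$(\mathcal T,W,\ell)$. On success, end the phase with the base returned.
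3. On failure, label $\ell$ and put $W_\ell=W$. Create a top node $P_\ell$ whose children are the top nodes not reached in Step 2. Its class is that of $W\setminus P_\ell$.

**Lemma 5.2** *Each pass preserves (I1)–(I3). If it stops in Step 1, then $B^\circ$ has the fewest odd lines of any base. If it ends the phase in Step 2, then the base returned has $d-2$ odd lines.*

Proof. The base $B^\circ$ is a witness, so it is good and clean for $\mathcal T$, with $d$ odd blocks. Suppose the call in Step 1 fails and returns $\mathcal R$. Corollary 4.5(1), with $Z=E\setminus\bigcup\mathcal R$, shows that every base has at least $d$ odd blocks in $\mathcal R$. Each of these contains an odd line, so $B^\circ$ is optimal.

If the call succeeds, $W$ is clean with $d-1$ odd blocks, and $\ell$ is its only other odd line. It is good by Lemma 3.2(3). So the call in Step 2 is valid, and success gives a base with $d-2$ odd lines.

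In Step 3, Corollary 4.5(2) shows that $W$ is good for the new top family, with $d$ odd blocks. All witnesses lie in its fiber and have exactly $d$ odd lines. Hence they are all tight, and so good, and each has its $d$ odd lines in distinct top nodes. This gives (I2), and (I3) for the top family. Lemma 3.2(1) gives (I3) for the children of $P_\ell$. The earlier witnesses agree with $B^\circ$ on $\ell$, and $W$ agrees with $B^\circ$ on the lines still unlabeled, so (I1) holds. Splits are covered by Lemma 5.1. □

*Proof of Theorem 2.1.* Find a base greedily, and run phases until one declares optimality or at most one odd line remains. By Lemma 5.2 and parity, the final base contains a maximum matching. There are $O(n)$ phases.

A phase creates at most $n$ nodes, each with at most $n$ lines, and each split removes at least one line from a node. So a phase has $O(n^2)$ passes.

A call to Exit executes Step 4 of Route on its children at most once, and that step calls Exit at most once for each child. So a pass calls Exit at most twice for each node. Apart from $O(n)$ pairs involving $z$, the work at a node $P$ tests only pairs of elements of $P$ that do not lie in a common child. Each pair has this property for at most one node. The searches on $\mathcal T$ test $O(n^2)$ further pairs. Each test is one independence query, so a pass uses $O(n^2)$ queries. The total is $O(n^5)$, and the remaining work is clearly polynomial. □

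## 6 Chains of Bounded Length

Coherence imposes one condition for each length of chain. We now show that no finite number of these conditions makes the problem tractable. As in [17, 12], the proof hides a matching by relaxing a circuit-hyperplane, that is, by declaring it a base. Mayhew, Newman and Whittle [21] used relaxations of Kinser's matroids in a similar way to obtain non-representable matroids that are hard to distinguish from representable ones.

**Theorem 6.1** *For all positive integers $g$ and $m$, there is a collection of matroids on a common set of $2gm$ lines such that*

1. *every minor of these matroids with fewer than $4g$ elements is representable over $\mathbb R$, and*
2. *any deterministic algorithm that finds the maximum size of a matching in each of them makes at least $2^m$ independence queries on one of them.*

Proof. Let $V$ be the vertex set of $m$ disjoint directed cycles of length $g$, and let $p^+$ be the successor of $p\in V$. Take a real vector space with a basis consisting of $t$ and vectors $u_p,v_p$ for $p\in V$. Define the two-dimensional subspaces
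$$a_p=\langle u_p,\ v_p\rangle,\qquad b_p=\langle u_p,\ v_{p^+}+t\rangle.$$
In $a_p$ choose two vectors of the form $v_p+\lambda u_p$, and in $b_p$ two of the form $v_{p^+}+t+\lambda u_p$. Take all $4gm$ coefficients $\lambda$ to be algebraically independent over $\mathbb Q$. These vectors form $E$, and the two vectors chosen in each subspace form a line.

Put $u=\sum_p u_p$, and let $\mathbf M_0$ be the matroid of $E$ modulo $u$. It has rank $2gm$. It has no matching of size $gm$, because $gm$ linearly independent lines span every $u_p$ and hence span $u$.

Call a set *pure* if it consists, on each cycle, of all the $a$-lines or of all the $b$-lines. There are $2^m$ pure sets, and any two differ in at least $4g$ elements. A pure set $X$ is linearly independent, and the expansion of $u$ in $X$ uses every element. Its span is a hyperplane containing neither $t$ nor any element of $E\setminus X$. So $X$ is a circuit-hyperplane of $\mathbf M_0$.

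Let $\mathbf M_X$ be obtained by relaxing $X$. It has a matching of size $gm$, and its rank function differs from that of $\mathbf M_0$ only at $X$. Our collection consists of $\mathbf M_0$ and the matroids $\mathbf M_X$. An algorithm run on $\mathbf M_0$ must query every pure set, which proves (2).

To prove (1), we first show that a set $S\subseteq E$ that spans $u$ but not $t$ is pure. Let $S'\subseteq S$ be minimal with $u\in\langle S'\rangle$. Each $x\in S'$ lies in the span of $(S'\setminus x)\cup u$, which equals $\langle S'\rangle$. This subspace is defined over a field in which the coefficient $\lambda$ of $x$ does not occur, and $\lambda$ is transcendental over that field. So the subspace contains the whole line of $x$.

Thus $\langle S'\rangle$ is the span of the lines that $S'$ meets. Since it contains $u$, these lines include $a_p$ or $b_p$ for each $p$. Since it does not contain $t$, they never include both $b_p$ and $a_{p^+}$. On each cycle, therefore, $S'$ meets only $a$-lines or only $b$-lines. So $S'$ lies in a pure set, and equals it because it spans $u$. Any further element would bring $t$ into the span, so $S=S'$.

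Now choose $\varepsilon$ so that each subset of $E$ that spans $u-\varepsilon t$ spans both $u$ and $t$. Only finitely many values are excluded. Let $\mathbf M_1$ be the matroid of $E$ modulo $u-\varepsilon t$. By what we have just shown, the rank function of $\mathbf M_1$ exceeds that of $\mathbf M_0$ by one on the pure sets and agrees with it elsewhere.

A minor of $\mathbf M_X$ on a set $U$ is determined by the ranks of the sets $C\cup S$ with $S\subseteq U$, where $C$ is the contracted set. If $|U|<4g$, at most one of these sets is pure. The minor is then a minor of $\mathbf M_1$ if $X$ is among them, and a minor of $\mathbf M_0$ otherwise. □

**Corollary 6.2** *For each fixed $s$, deterministic algorithms for matroid matching need $2^{\Omega(n)}$ independence queries on matroids in which any two neighbors joined by a chain of at most $s$ links are linked.*

Proof. Take the matroids of Theorem 6.1 with $4g>2s+2$. Suppose one of them has a chain of $H$-contexts $F_0,\dots,F_j$, with $j\le s$, whose ends are neighbors but are not linked. Let $B$ be a base with context $F_0$. Both elements of $F_0\triangle F_j$ have partners in $H$ at $B$. Let $H'$ consist of one partner for each, and let $U$ consist of $H'$ and the elements that change along the chain. Then $|U|\le2s+2$.

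Contract $B\setminus U$ and restrict to $U$. By Lemma 3.1, the sets $F_i\cap U$ are $H'$-contexts of this minor. Consecutive sets remain linked, and by the choice of $H'$ the ends remain unlinked neighbors. So the minor is not coherent. But it is representable, which contradicts Theorem 2.4. □

## References

[1] K. Bérczi, T. Király, Y. Yamaguchi and Y. Yokoi, "Matroid Intersection under Restricted Oracles," arXiv:2209.14516.

[2] A. Björner and L. Lovász, "Pseudomodular Lattices and Continuous Matroids," *Acta Scientiarum Mathematicarum (Szeged)* **51** (1987) 295–308.

[3] S. Chang, D. C. Llewellyn and J. H. Vande Vate, "2-Lattice Polyhedra: Duality," manuscript (1997).

[4] S. Chang, D. C. Llewellyn and J. H. Vande Vate, "Matching 2-Lattice Polyhedra: Finding a Maximum Vector," *Discrete Mathematics* **237** (2001) 29–61.

[5] L. Csirmaz, "Secret Sharing and Duality," *Journal of Mathematical Cryptology* **15** (2021) 157–173.

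[6] A. Dress and L. Lovász, "On Some Combinatorial Properties of Algebraic Matroids," *Combinatorica* **7** (1987) 39–48.

[7] J. Edmonds, "Paths, Trees, and Flowers," *Canadian Journal of Mathematics* **17** (1965) 449–467.

[8] H. N. Gabow and M. Stallmann, "An Augmenting Path Algorithm for Linear Matroid Parity," *Combinatorica* **6** (1986) 123–150.

[9] K. Hamada and S. Iwata, "A Shortest Augmenting Path Algorithm for Linear Matroid Parity," arXiv:2610.03030.

[10] W. Hochstättler and W. Kern, "Matroid Matching in Pseudomodular Lattices," *Combinatorica* **9** (1989) 145–152.

[11] S. Iwata and Y. Kobayashi, "A Weighted Linear Matroid Parity Algorithm," arXiv:1905.13371.

[12] P. M. Jensen and B. Korte, "Complexity of Matroid Property Algorithms," *SIAM Journal on Computing* **11** (1982) 184–190.

[13] T. Kaced, "Equivalence of Two Proof Techniques for Non-Shannon-Type Inequalities," *Proceedings of the IEEE International Symposium on Information Theory* (2013) 236–240.

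[14] T. Kaced, "Information Inequalities Are Not Closed under Polymatroid Duality," *IEEE Transactions on Information Theory* **64** (2018) 4379–4381.

[15] A. Kazda, V. Kolmogorov and M. Rolínek, "Even Delta-Matroids and the Complexity of Planar Boolean CSPs," *ACM Transactions on Algorithms* **15** (2019), Article 22.

[16] R. Kinser, "New Inequalities for Subspace Arrangements," *Journal of Combinatorial Theory, Series A* **118** (2011) 152–161.

[17] L. Lovász, "The Matroid Matching Problem," in: *Algebraic Methods in Graph Theory* (Szeged, 1978), North-Holland (1981) 495–517.

[18] M. Makai, G. Pap and J. Szabó, "Matching Problems in Polymatroids without Double Circuits," in: *Integer Programming and Combinatorial Optimization*, Lecture Notes in Computer Science **4513** (2007) 167–181.

[19] K. Makarychev, Y. Makarychev, A. Romashchenko and N. Vereshchagin, "A New Class of Non-Shannon-Type Inequalities for Entropies," *Communications in Information and Systems* **2** (2002) 147–166.

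[20] F. Matúš, "Algebraic Matroids Are Almost Entropic," *Proceedings of the American Mathematical Society* **152** (2024) 1–6.

[21] D. Mayhew, M. Newman and G. Whittle, "Is the Missing Axiom of Matroid Theory Lost Forever?" *Quarterly Journal of Mathematics* **65** (2014) 1397–1415.

[22] J. B. Orlin and J. H. Vande Vate, "Solving the Linear Matroid Parity Problem as a Sequence of Matroid Intersection Problems," *Mathematical Programming* **47** (1990) 81–106.
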